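# Learning from Demonstrations at the Cost of One Forward Solve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to learn from demonstrations in a discounted Markov decision process whose cost is an unknown convex combination of $n_c$ basis costs. Classical methods solve about $\varepsilon^{-2}$ forward problems. Stochastic primal-dual methods avoid this inner loop but lose a factor of the horizon. We show that neither loss is necessary. With a generative model, $n$ state-action pairs and values normalized to $[0,1]$, we compute a policy and a cost with duality gap $\varepsilon$ in time $\tilde O\big((n/(1-\gamma)+n_c)/\varepsilon^2\big)$. Up to logarithms, the first term is the number of samples needed for a single forward problem, and the second is also necessary once $n\gtrsim\varepsilon^{-2}\log n_c$. The same running time holds for control with $n_c$ constraints. In large state spaces, $n$ can be replaced by a number of interpolation features. The proof rests on two results. A changing cost can be followed at a price governed by its quadratic variation, and the costs produced by multiplicative weights have polylogarithmic quadratic variation.

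## 1 Introduction

Reinforcement learning (RL) presupposes a cost function. In learning from demonstrations (LfD), the learner instead receives trajectories of an expert. Apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2007) assumes that the true cost lies in a known class. It asks for the policy that compares best with the expert under the least favorable cost in that class.

The usual objection to this approach is computational. Its standard algorithms propose a cost, solve the resulting forward problem, revise the cost, and repeat about $\varepsilon^{-2}$ times. Kamoutsi, Banjac and Lygeros (2021) removed the inner loop. They wrote the linear program of Syed et al. (2008) as a bilinear game and applied stochastic mirror descent. Their bound, however, exceeds the sample complexity of forward RL by a factor of the horizon. This leaves a basic question: is LfD computationally harder than solving one Markov decision process (MDP)?

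**Contributions.** We show that it is not, apart from logarithms and an unavoidable additive term for reading the basis costs. The table gives the tabular bounds, with $h=1-\gamma$, normalized values and logarithms omitted.

| Method | Simulator calls | Time |
|---|---|---|
| Multiplicative weights, calling an optimal forward solver afresh | $n/(h\varepsilon^4)$ | at least as large |
| Kamoutsi et al. (2021) | $n/(h^2\varepsilon^2)+n^{3/2}/(h\varepsilon)$ | at least as large |
| **Theorem 1** | $n/(h\varepsilon^2)$ | $(n/h+n_c)/\varepsilon^2$ |
| **Theorem 2** (lower bound) | $n/(h\varepsilon^2)$ | $(n/h+n_c)/\varepsilon^2$ if $n\gtrsim\varepsilon^{-2}\log n_c$ |

Our algorithm is model-free, works at every accuracy, and uses $\tilde O(n+n_c)$ working memory. It returns a cost as well as a policy, so it also solves the inverse problem. With features, its complexity does not depend on the number of states.

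**Related works.** The minimax sample complexity of forward RL with a generative model is due to Azar et al. (2013) and Li et al. (2020). Sidford et al. (2018) and Jin et al. (2024) attain it in nearly linear time for small $\varepsilon$. A recent preprint (arXiv:2612.20059) attains it with a model-free method for all $\varepsilon$. We claim no novelty for the case of a single cost.

For several costs, optimal sample bounds and cheap iterations have been obtained separately.

- Vaswani et al. (2022) reach the optimal sample size with one constraint by calling a planner polynomially many times.
- Wang (2026) shows that a data set of nearly that size supports all convex combinations of the costs. This gives the tabular *sample* bound above, but multiplicative weights still has $\varepsilon^{-2}$ planning problems to solve.
- Stochastic primal-dual methods (Jin & Sidford, 2020; Kamoutsi et al., 2021; Bai et al., 2022) need no planner but have a suboptimal dependence on the horizon.

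To our knowledge, Theorem 1 is the first optimal running time for the problem. It extends the sublinear-time algorithm for matrix games of Grigoriadis and Khachiyan (1995) to games in which one player controls an MDP. Our features are averagers (Gordon, 1995), closely related to anchor and core sets (Yang & Wang, 2019; Shariff & Szepesvári, 2020; Neu & Okolo, 2023).

## 2 Preliminaries and Problem Setup

### 2.1 Basic Definitions and Notations

Inequalities, squares, minima and maxima of two vectors are taken entrywise. A scalar added to a vector is added to every entry, and $\max v$ is the largest entry of $v$. We write $\Delta_S$ for the distributions on $S$. The notation $\tilde O$ hides polylogarithmic factors in $n,n_c,1/h,1/\varepsilon$ and $1/\delta$.

### 2.2 Reinforcement Learning

The MDP has finite state and action spaces $\mathcal X,\mathcal A$, transition law $P$, initial distribution $\nu_0$ and discount $\gamma=1-h\in(0,1)$. For a cost $c$ and a policy $\pi$, let
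$$\rho_c(\pi)=h\,\mathbf E^\pi_{\nu_0}\sum_{t\ge0}\gamma^tc(x_t,a_t).$$
The functions $V^\pi_c,Q^\pi_c$ are normalized in the same way, and a star marks optimal values. The set of deterministic stationary policies is $\Pi_d$. A *mixed* policy draws one element of $\Pi_d$ at time zero and follows it.

### 2.3 Learning from Demonstrations

We are given basis costs $c_1,\dots,c_{n_c}$ with values in $[0,1]$. For $w\in\mathcal W=\Delta_{[n_c]}$, put $c_w=\sum_iw_ic_i$ and abbreviate the subscript $c_w$ to $w$. The learner receives $m$ independent truncated trajectories of an arbitrary expert $\pi_E$. It can sample from $\nu_0$ and from any $P(\cdot|x,a)$. The LfD problem is
$$\alpha^\star=\min_\pi\delta_{\mathcal C}(\pi),\qquad \delta_{\mathcal C}(\pi)=\max_{w\in\mathcal W}\ \rho_w(\pi)-\rho_w(\pi_E).$$
We measure a pair $(\pi,w)$ by its duality gap
$$\epsilon_{\rm sad}(\pi,w)=\delta_{\mathcal C}(\pi)-\big(\rho_w^\star-\rho_w(\pi_E)\big).$$
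Since $\rho^\star_w-\rho_w(\pi_E)\le\alpha^\star$, a gap of $\varepsilon$ implies $\delta_{\mathcal C}(\pi)\le\alpha^\star+\varepsilon$. If the expert is optimal for some cost in the class, then $\delta_{\mathcal C}\ge0$, and so the expert is also $\varepsilon$-optimal for $c_w$.

We charge unit time for a real arithmetic operation (including $\exp$ and $\log$), an oracle sample, and reading one cost entry or one step of a demonstration. A *draw* is any random sample taken by the algorithm, including a simulator call.

### 2.4 Technique Overview

We keep the outer loop of Syed and Schapire (2007) and make its $\tilde O(\varepsilon^{-2})$ forward problems share their work. There are three steps.

First, a feasible point of the dual linear program whose slacks are known can be brought a constant factor closer to the optimum with $\tilde O(n/h)$ draws. We use the variance reduction of Sidford et al. (2018), the truncated steps of Jin et al. (2024), and dyadic partial sums as in Dwork et al. (2010). Feasibility lets us bound variances by slacks.

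Second, we store solutions for reference costs at geometrically decreasing distances from the current cost. Moving a reference by $r$ takes $\tilde O((n/h)(1+r^2/\varepsilon^2))$ draws. Carmon et al. (2024) use such references to maintain matrix-vector products. Here the maintained object is the solution of a Bellman equation.

Third, we bound the sum of the squared moves. The weights may travel a distance of order $1/\varepsilon$, so a path-length bound is too weak. We show that their quadratic variation, maximized over all partitions of time, is polylogarithmic in expectation. The argument uses an earlier iterate as the comparator, an idea from Shamir and Zhang (2013).

## 3 A Reduced Dual Program

The proofs for this section are in Appendix A.

### 3.1 Features

Let $\phi_1,\dots,\phi_n\in\Delta_{\mathcal X\times\mathcal A}$ be distributions that we can sample, and let $\psi(x,a)\in\Delta_{[n]}$ be interpolation weights. Define
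$$(\mathcal IQ)(x,a)=\sum_k\psi_k(x,a)\langle\phi_k,Q\rangle.$$
The strong and weak approximation errors are
$$\zeta_{\rm s}=\max_{\pi\in\Pi_d,\,i}\|Q^\pi_{c_i}-\mathcal IQ^\pi_{c_i}\|_\infty,\qquad \zeta_{\rm w}=\max_{w\in\mathcal W}\|Q^\star_w-\mathcal IQ^\star_w\|_\infty .$$
In the *tabular case*, $n=|\mathcal X||\mathcal A|$, all $\phi_k$ and $\psi(x,a)$ are the corresponding point masses, and both errors vanish.

For $q\in\mathbb R^n$, let $u_q(x)=\min_a\langle\psi(x,a),q\rangle$, and let $\pi_q(x)$ attain the minimum. Let $\tau\ge1$ bound the time to compute these at one state and to sample from $\psi(x,a)$. Direct evaluation gives $\tau=O(n|\mathcal A|)$. In the tabular case we may take $\tau=O(1)$, because tabulating $u_q$ and $\pi_q$ costs no more than writing down $q$.

### 3.2 Feasible Points and Slacks

Write $y\sim P_k$ for $z\sim\phi_k$ followed by $y\sim P(\cdot|z)$. For $\pi\in\Pi_d$, let $P_\pi$ be the stochastic matrix with $k$-th row $\mathbf E_{y\sim P_k}\psi(y,\pi(y))$. Put
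$$D_\pi=\frac{\gamma P_\pi-\mathrm{Id}}h,\qquad G_\pi=-D_\pi^{-1}=h\sum_{t\ge0}\gamma^tP_\pi^t,\qquad \mathcal Dq=\min_\pi D_\pi q=D_{\pi_q}q .$$
The matrix $G_\pi$ is stochastic.

For $c\in\mathbb R^n$, the *slack* of $q$ is $c+\mathcal Dq$. We call $q$ *feasible for $c$* if its slack is nonnegative. By contraction, there is a unique $q^\star_c$ with zero slack. The definitions give, for $a\in\mathbb R$ and $f\ge0$,
$$G_\pi(c+D_\pi q)=G_\pi c-q,\qquad \mathcal D(q+a)=\mathcal Dq-a,\qquad \mathcal D(q+f)\ge\mathcal Dq-f/h. \tag{1}$$
Hence every feasible $q$ satisfies $q\le q^\star_c=\min_\pi G_\pi c$. In particular, $q^\star_c$ is monotone in $c$ and $q^\star_{c+a}=q^\star_c+a$.

Let $C_{ki}=\langle\phi_k,c_i\rangle$ and
$$\tilde\rho_w(\pi)=\mathbf E_{x\sim\nu_0}\langle\psi(x,\pi(x)),G_\pi Cw\rangle.$$
A *reduced rollout* of $\pi$ starts at $x\sim\nu_0$ and draws $k\sim\psi(x,\pi(x))$ and $z\sim\phi_k$. With probability $h$ it returns $z$. Otherwise it repeats from $x\sim P(\cdot|z)$. Its output satisfies $\mathbf Ec_w(z)=\tilde\rho_w(\pi)$.

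**Lemma 1.** *Let $w\in\mathcal W$.*

*(a) For all $\pi\in\Pi_d$, $|\tilde\rho_w(\pi)-\rho_w(\pi)|\le\zeta_{\rm s}/h$.*

*(b) If $\|q-q^\star_{Cw}\|_\infty\le\varepsilon_0$, then $\rho_w(\pi_q)\le\rho^\star_w+2(\varepsilon_0+\zeta_{\rm w}/h)/h$.*

### 3.3 Estimating a Change of Slack

Fix a confidence parameter $\ell\ge1$. Let $f=q'-q$ satisfy $0\le f\le R$, and let $0<\theta\le1/2$. For each $k$, draw $N$ independent copies of
$$Z=\gamma\big(u_{q'}(y)-u_q(y)\big)-f_k,\qquad y\sim P_k .$$
In the spirit of Catoni (2012), set
$$\mathrm{Est}(q,q';R,\theta,N)_k=\frac R{\theta hN}\Big(\sum_{j=1}^N\log\big(1+\theta Z_j/R\big)-\ell\Big).$$

**Lemma 2.** *Let $\xi=\mathcal Dq'-\mathcal Dq-\mathrm{Est}(q,q';R,\theta,N)$. With probability at least $1-2ne^{-\ell}$, for every $c$ for which $q$ and $q'$ are feasible and every $\pi\in\Pi_d$,*
$$0\le\xi\le4\theta(c+D_\pi q)+\frac{2\theta}RD_\pi f^2+\frac{2R\ell}{\theta hN}. \tag{2}$$

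We then say that the call is *accurate*. The bound holds for all policies at once, so it applies to policies chosen after the samples were drawn.

## 4 Following a Changing Cost

The proofs for this section are in Appendix B.

### 4.1 Improving a Feasible Point

For an integer $t\ge1$, let $L(t)$ be the largest power of two dividing $t$, and let $t^-=t-L(t)$.

> **Algorithm 1:** $\mathrm{Ascent}(q_0,\sigma_0,\alpha)$
>
> 1. Set $T=\lceil16/h\rceil$, $\omega=\alpha h/8$, $I=\lfloor\log_2T\rfloor+1$, $\kappa=1/128$, $\theta=\kappa/(4I)$, $M=\lceil2I\ell/(\theta\kappa)\rceil$ and $\hat\sigma_0=\sigma_0$.
> 2. For $t=0,\dots,T-1$:
>    - If $t\ge1$, set $\hat\sigma_t=\hat\sigma_{t^-}+\mathrm{Est}(q_{t^-},q_t;L(t)\omega,\theta,ML(t))$.
>    - Set $\Delta_t=\min\{\omega,\max\{0,h\hat\sigma_t\}\}$ and $q_{t+1}=q_t+\Delta_t$.
> 3. Return $\min\{q_T,q_0+\alpha\}$.

**Proposition 1.** *Algorithm 1 uses $O(nI^3\ell/h)$ draws and $O(nI)$ memory. Suppose that $\sigma_0=c+\mathcal Dq_0\ge0$, that $q^\star_c\le q_0+\alpha$, and that all calls to $\mathrm{Est}$ are accurate. Then its output $q\ge q_0$ is feasible for $c$ and satisfies $q^\star_c\le q+\alpha/6$.*

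### 4.2 The Tracking Algorithm

Algorithm 1 uses the slack and never reads $c$. Any pair $(q,\sigma)$ with $\sigma\ge0$ is a feasible point together with its exact slack for the *implied cost* $\sigma-\mathcal Dq$. We can therefore treat estimation errors as perturbations of the cost.

Given an accuracy $\varepsilon_0\in(0,1)$, let $r_j=2^{1-j}$, let $J$ be the least index with $r_J\le\varepsilon_0h/8$, and put
$$\varepsilon_1=\frac{\varepsilon_0}{40J},\qquad\alpha_j=3r_{j-1},\qquad\theta_j=\min\Big\{\frac1{8J},\frac{\varepsilon_1}{\alpha_j}\Big\},\qquad N_j=\Big\lceil\frac{2\alpha_j\ell}{\theta_jh\varepsilon_1}\Big\rceil .$$
Level $j\in\{0,\dots,J\}$ stores a triple $(w^j,q^j,\sigma^j)$. Level $0$ is always $(0,0,0)$.

> **Algorithm 2:** $\mathrm{Track}(w)$
>
> On the first call, let $j_0=1$. On later calls, let $j_0$ be the least $j$ with $\|w-w^j\|_1>r_j$, or $J+1$ if there is none.
>
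> For $j=j_0,\dots,J$, with $v=w-w^{j-1}$:
>
> 1. For each $k$, let $d^j_k$ be the average of $\lceil2\ell r_{j-1}^2/\varepsilon_1^2\rceil$ independent copies of $\|v\|_1\,\mathrm{sign}(v_i)\,c_i(z)$, where $i\sim|v|/\|v\|_1$ and $z\sim\phi_k$. If $v=0$, set $d^j=0$.
> 2. Set $\bar q^j=q^{j-1}-r_{j-1}$ and $\bar\sigma^j=\sigma^{j-1}+d^j+r_{j-1}$.
> 3. Set $q^j=\mathrm{Ascent}(\bar q^j,\bar\sigma^j,\alpha_j)$.
> 4. Set $\sigma^j=\max\{0,\ \bar\sigma^j+\mathrm{Est}(\bar q^j,q^j;\alpha_j,\theta_j,N_j)\}$ and $w^j=w$.
>
> Return $q^J$.

The *quadratic variation* of a sequence $w_1,\dots,w_K$ is
$$\mathcal V=\max_{1\le t_0<t_1<\dots<t_p\le K}\ \sum_{s=1}^p\|w_{t_s}-w_{t_{s-1}}\|_1^2 .$$

**Proposition 2 (Tracking).** *Let $w_1,\dots,w_K\in\mathcal W$ be chosen adaptively, and let $\ell=\log(2nKJ(T+2)/\delta)$. With probability at least $1-\delta$, every output $q=\mathrm{Track}(w_t)$ satisfies*
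$$\|q-q^\star_{Cw_t}\|_\infty\le\varepsilon_0,\qquad\tilde\rho_{w_t}(\pi_q)\le\min_{\pi\in\Pi_d}\tilde\rho_{w_t}(\pi)+\varepsilon_0 .$$
*Up to factors polynomial in $I,J,\ell$, the total number of draws is always at most*
$$\frac nh\Big(K+\frac{1+\mathcal V}{\varepsilon_0^2}\Big).$$
*The time is $O(\tau)$ per draw plus $O(Jn_c)$ per call.*

## 5 Algorithm and Finite-Sample Analysis

### 5.1 The LfD Algorithm

Put $\eta=\varepsilon/5$, $S=\lceil\log_2(3/\delta)\rceil$, $\delta'=\min\{\eta,\delta/(6S)\}$ and
$$K=\Big\lceil\frac{2\log(n_c/\delta')}{\eta^2}\Big\rceil,\qquad m=\Big\lceil\frac{2\log(6n_c/\delta)}{\eta^2}\Big\rceil,\qquad H=\Big\lceil\frac{\log(2/\eta)}h\Big\rceil .$$
From each of $m$ demonstrations, take the pair at time $\min\{t,H\}$, where $t$ is drawn with probability $h\gamma^t$. Let $b_i$ be the average of $c_i$ over these pairs.

> **Algorithm 3:** LfD with a shared forward solver
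>
> 1. Initialize Track with accuracy $\varepsilon_0=\eta$ and confidence $\delta'$. Let $w_1$ be uniform.
> 2. For $t=1,\dots,K$:
>    - Let $\pi_t$ be greedy for $\mathrm{Track}(w_t)$, and let $z_t$ be the output of one reduced rollout of $\pi_t$.
>    - Set $\hat g_{t,i}=c_i(z_t)-b_i$ and $w_{t+1,i}\propto w_{t,i}\exp(\eta\hat g_{t,i})$.
> 3. Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_K$ and the average $\hat w$ of $w_1,\dots,w_K$.

The *weak variant* takes $\varepsilon_0=h\eta/4$. It obtains $z_t$ from an ordinary rollout, stopped with probability $h$ at each step.

The next proposition is the reason that the $K$ forward problems together cost about as much as one. It is proved in Appendix C.

**Proposition 3 (Quadratic variation).** *Let $g:\mathcal W\to\mathbb R$ be continuous and let $(\mathcal F_t)$ be a filtration. Let $w_t$ follow the update above from the uniform vector, with $\mathcal F_{t+1}$-measurable $\hat g_t\in[-1,1]^{n_c}$. Suppose that $\bar g_t=\mathbf E[\hat g_t|\mathcal F_t]$ satisfies*
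$$\langle\bar g_t,w\rangle\ge g(w)\ \text{ for all }w\in\mathcal W,\qquad\mathbf E\big[\langle\bar g_t,w_t\rangle-g(w_t)\big]\le2\eta .$$
*Then $\mathbf E\mathcal V\le4(1+\log_2K)^2(\log n_c+6\eta^2K)$.*

### 5.2 Time and Sample Complexity

Propositions 2 and 3 give an explicit bound on the expected number of draws. We abort a run that exceeds twice this bound. We make at most $S$ independent runs and return the first that finishes. The proofs for this subsection are in Appendix D.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$.*

*(a) For every MDP and every expert, with probability at least $1-\delta$, Algorithm 3 returns a pair with*
$$\epsilon_{\rm sad}(\hat\pi,\hat w)\le\varepsilon+\frac{2\zeta_{\rm s}}{1-\gamma}.$$
*Its number of simulator calls and its running time are, respectively,*
$$\tilde O\Big(\frac n{(1-\gamma)\varepsilon^2}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{\tau n}{(1-\gamma)\varepsilon^2}+\frac{n_c}{\varepsilon^2}\Big).$$

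*(b) If $\zeta_{\rm w}\le(1-\gamma)^2\varepsilon/20$, the weak variant achieves $\epsilon_{\rm sad}(\hat\pi,\hat w)\le\varepsilon$ with probability at least $1-\delta$. The same bounds hold with $(1-\gamma)^3$ in place of $1-\gamma$.*

*Apart from input and output, both variants use $\tilde O(n+n_c)$ memory.*

In the tabular case, the mixture can be made stationary within the same time bound.

**Proposition 4.** *In the tabular case, $\tilde O(|\mathcal X|/(h\varepsilon^2))$ simulated steps of a mixed policy $\hat\pi$ suffice to construct a stationary policy $\bar\pi$ with $\max_i|\rho_{c_i}(\bar\pi)-\rho_{c_i}(\hat\pi)|\le\varepsilon$, with probability at least $1-\delta$.*

**Corollary 1 (Constrained MDPs).** *Consider a feasible tabular problem $\min\{\rho_{c_0}(\pi):\rho_{c_i}(\pi)\le b_i,\ i\in[n_c]\}$ with costs and thresholds in $[0,1]$. In time $\tilde O((n/h+n_c)/\varepsilon^2)$ one can find, with probability at least $1-\delta$, a stationary policy that exceeds the optimal cost and each threshold by at most $\varepsilon$.*

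### 5.3 Lower Bounds

The following theorem is proved in Appendix E.

**Theorem 2.** *Let $\gamma\ge1/2$, $\varepsilon\le1/40$ and $n\ge26$. Suppose that, on every tabular instance with at most $n$ pairs and $n_c$ costs, an algorithm returns with probability at least $3/4$ a stationary or mixed policy with $\delta_{\mathcal C}\le\alpha^\star+\varepsilon$. Then, regardless of the number of demonstrations, in the worst case:*

*(a) it makes $\Omega(n/(h\varepsilon^2))$ simulator calls;*

*(b) it reads $\Omega(n_c/\varepsilon^2)$ cost entries, provided $n\ge C_0\varepsilon^{-2}\log(2n_c)$ for a universal constant $C_0$.*

In this range, the time complexity of tabular LfD is therefore $\tilde\Theta((n/h+n_c)/\varepsilon^2)$.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

(a) Let $Q=Q^\pi_w$ and $p_k=\langle\phi_k,Q\rangle$. By linearity in $w$, $\|Q-\mathcal IQ\|_\infty\le\zeta_{\rm s}$. Averaging the Bellman equation over each $\phi_k$ gives
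$$p=hCw+\gamma P_\pi p+\gamma e,\qquad\|e\|_\infty\le\zeta_{\rm s}.$$
Thus $p=G_\pi(Cw+\gamma e/h)$, and
$$|Q(x,a)-\langle\psi(x,a),G_\pi Cw\rangle|\le\zeta_{\rm s}+\gamma\zeta_{\rm s}/h=\zeta_{\rm s}/h .$$
Take $a=\pi(x)$ and average over $\nu_0$.

(b) For $Q=Q_w^\star$, the same calculation gives $p=q^\star_{Cw+\gamma e/h}$ with $\|e\|_\infty\le\zeta_{\rm w}$. Hence $\langle\psi(x,a),q\rangle$ is within $\varepsilon_0+\zeta_{\rm w}/h$ of $Q^\star_w(x,a)$ everywhere. So $Q^\star_w(x,\pi_q(x))-V^\star_w(x)$ is at most twice this amount. The suboptimality of $\pi_q$ is the expected discounted sum of these differences. ∎

### A.2 Proof of Lemma 2

Fix $k$ and put $U=u_{q'}(y)-u_q(y)\in[0,R]$. Then $|Z|\le R$ and $\mathbf EZ=h(\mathcal Dq'-\mathcal Dq)_k$. For $W=\theta Z/R\in[-\frac12,\frac12]$,
$$\mathbf E(1+W)\le e^{\mathbf EW},\qquad\mathbf E(1+W)^{-1}\le\mathbf E(1-W+2W^2)\le e^{-\mathbf EW+2\mathbf EW^2}.$$
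Apply Markov's inequality to the products of $N$ copies. With probability at least $1-2e^{-\ell}$,
$$0\le\xi_k\le\frac{2\theta}{Rh}\mathbf EZ^2+\frac{2R\ell}{\theta hN}. \tag{3}$$

The rest is deterministic. Fix $c$ and $\pi$. Put $\lambda=\psi(y,\pi(y))$ and $A=\langle\lambda,q\rangle-u_q(y)\ge0$, so that $\gamma\mathbf EA=h(D_\pi q-\mathcal Dq)_k$. We have $U\le\langle\lambda,f\rangle+A$, and both $U$ and $\langle\lambda,f\rangle$ lie in $[0,R]$. Therefore
$$U^2\le\langle\lambda,f\rangle^2+2RA\le\langle\lambda,f^2\rangle+2RA .$$
Feasibility of $q'$ gives $-\mathbf EZ\le h(c+\mathcal Dq)_k$, and the right side is nonnegative by feasibility of $q$. Since $Z^2=\gamma^2U^2-f_k^2-2f_kZ$,
$$\begin{aligned}\mathbf EZ^2&\le h(D_\pi f^2)_k+2Rh(D_\pi q-\mathcal Dq)_k+2Rh(c+\mathcal Dq)_k\\&=h\big(D_\pi f^2+2R(c+D_\pi q)\big)_k .\end{aligned}$$
Substitute into (3) and take a union bound over $k$. ∎

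## B Proofs of Section 4

### B.1 Proof of Proposition 1

Let $B(t)$ be the set of positive terms of $t,t^-,t^{--},\dots$. Then $s\in B(t)$ exactly when $s\le t<s+L(s)$. For $t\le T$,
$$|B(t)|\le I,\qquad\sum_{s\in B(t)}L(s)=t,\qquad\sum_{s=1}^TL(s)\le IT .$$
The last inequality bounds the number of draws by $O(nMIT)=O(nI^3\ell/h)$. Only the iterates indexed by $B(t)\cup\{0\}$ need to be stored.

**Feasibility.** Let $\sigma_t=c+\mathcal Dq_t$. If $q_0,\dots,q_t$ are feasible, summing the left inequality of (2) over $B(t)$ gives $\hat\sigma_t\le\sigma_t$. Hence $\Delta_t\le h\sigma_t$, and (1) gives $\sigma_{t+1}\ge0$. By induction all iterates are feasible. So $e_t=q^\star_c-q_t$ is nonnegative and nonincreasing, and the output is $q_T$.

**A potential.** Put $f_s=q_s-q_{s^-}$ and
$$\chi_t=\sum_{s\in B(t)}\Big[4\theta(q_t-q_{s^-})-\frac{2\theta f_s^2}{L(s)\omega}\Big].$$
For $s\in B(t)$ we have $f_s^2/(L(s)\omega)\le f_s\le q_t-q_{s^-}\le2L(s)\omega$. So the $s$-th summand lies in $[0,8\theta L(s)\omega]$, and $0\le\chi_t\le2\kappa\omega T$.

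A summand does not decrease while $s$ stays in $B(t)$, and each $s$ leaves at most once. Hence $\chi_t-\chi_{t+1}\le\beta_t$ for scalars $\beta_t$ with
$$\sum_{t<T}\beta_t\le8\theta\omega IT=2\kappa\omega T. \tag{4}$$

Take $\pi=\pi_{q_t}$, so that $c+D_\pi q_{s^-}=\sigma_t-D_\pi(q_t-q_{s^-})$. Summing the right inequality of (2) over $B(t)$ gives
$$\sigma_t-\hat\sigma_t\le\kappa\sigma_t-D_\pi\chi_t+\kappa\omega/h .$$
Also $-D_\pi e_t=\sigma_t-(c+D_\pi q^\star_c)\le\sigma_t$. Thus $y_t=(1-\kappa)e_t-\chi_t$ satisfies $-D_\pi y_t\le\hat\sigma_t+\kappa\omega/h$. With $Y_t=\max y_t$, this yields
$$y_t\le\gamma Y_t+h\hat\sigma_t+\kappa\omega. \tag{5}$$

**Progress.** Suppose that $\max e_T>\alpha/6$. Since $2\alpha\le\omega T\le17\alpha/8$, for every $t\le T$ we have
$$Y_t\ge(1-\kappa)\alpha/6-2\kappa\omega T\ge\alpha/8 .$$
In particular $\gamma Y_t\le Y_t-\omega$. Consider a coordinate $k$.

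- If $\Delta_t(k)<\omega$, then $h\hat\sigma_t(k)\le\Delta_t(k)$, and (5) gives $y_t(k)-(1-\kappa)\Delta_t(k)\le\gamma Y_t+2\kappa\omega$.
- If $\Delta_t(k)=\omega$, then $y_t(k)-(1-\kappa)\Delta_t(k)\le Y_t-(1-\kappa)\omega$.

Together these give $Y_{t+1}\le Y_t-(1-2\kappa)\omega+\beta_t$. By (4), $Y_T\le\alpha-(1-4\kappa)\omega T<0$, a contradiction. ∎

### B.2 Proof of Proposition 2

Whenever level $j$ is rebuilt, $\|v\|_1\le r_{j-1}$. Thus $|d^j|\le r_{j-1}$ and $\bar\sigma^j\ge0$. There are at most $KJ$ rebuilds, and each uses fresh samples. By Lemma 2, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all calls to Est are accurate and every $d^j$ satisfies
$$\|d^j-C(w^j-w^{j-1})\|_\infty\le\varepsilon_1. \tag{6}$$
We work on this event. Rebuilding a level rebuilds all later ones, so the stored level $j$ was always computed from the stored level $j-1$.

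**An invariant.** Let $c^j=\sigma^j-\mathcal Dq^j$ be the implied cost of level $j$. We claim that
$$q^j\le q^\star_{c^j}\le q^j+r_j. \tag{7}$$
The left inequality holds because $\sigma^j\ge0$. The right one is clear for $j=0$.

For $j\ge1$, (1) shows that the implied cost of $(\bar q^j,\bar\sigma^j)$ is $\bar c^j=c^{j-1}+d^j$. By induction, $q^\star_{\bar c^j}\le\bar q^j+\alpha_j$. By Proposition 1, $q^j$ is feasible for $\bar c^j$ and $q^\star_{\bar c^j}\le q^j+r_j$. Put
$$\xi^j=\bar c^j-c^j=(\bar c^j+\mathcal Dq^j)-\sigma^j .$$
The slack $\bar c^j+\mathcal Dq^j$ dominates both arguments of the maximum in step 4, so $\xi^j\ge0$. Monotonicity of $q^\star$ now proves (7).

Moreover, $\xi^j$ is at most the error of the call to Est in step 4. Apply $G_\pi$ to (2) and use $G_\pi D_\pi f^2=-f^2\le0$. For every $\pi$, this gives
$$G_\pi\xi^j\le4\theta_j(G_\pi\bar c^j-\bar q^j)+\varepsilon_1. \tag{8}$$

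**Summing the errors.** Consider the end of a call with input $w$. Take $\pi=\pi_{q^J}$ and define
$$a_j=\max(G_\pi c^j-q^j),\qquad\bar a_j=\max(G_\pi\bar c^j-\bar q^j),\qquad x_j=\max G_\pi\xi^j,\qquad X=\sum_{j=1}^Jx_j .$$
All of these are nonnegative. By (1) and (7), $\sigma^J\le r_J/h$. Hence $a_J=\max G_\pi\sigma^J\le r_J/h$.

Since $d^j\ge-r_{j-1}$, we have $a_{j-1}\le\bar a_j$. Since $q^j\le\bar q^j+\alpha_j$, we have $\bar a_j\le a_j+x_j+\alpha_j$. Iterating these two inequalities gives $\bar a_j\le a_J+X+2\alpha_j$. Now sum (8) over $j$:
$$X\le\tfrac12(a_J+X)+9J\varepsilon_1,\qquad\text{so}\qquad X\le a_J+18J\varepsilon_1 .$$

We have $c^J=\sum_j(d^j-\xi^j)$ and $\|w-w^J\|_1\le r_J$. With $E=J\varepsilon_1+r_J$, inequality (6) therefore gives
$$c^J-E\le Cw\le c^J+\sum_j\xi^j+E .$$
It follows that
$$q^J-E\le q^\star_{Cw}\le G_\pi Cw\le q^J+a_J+X+E, \tag{9}$$
where
$$a_J+X+2E\le4r_J/h+20J\varepsilon_1\le\varepsilon_0 .$$
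This proves the first guarantee.

For the second, (9) gives $\tilde\rho_w(\pi)\le\mathbf E_{\nu_0}u_{q^J}+a_J+X+E$. For any $\pi'\in\Pi_d$ we have $G_{\pi'}Cw\ge q^J-E$, and hence $\tilde\rho_w(\pi')\ge\mathbf E_{\nu_0}u_{q^J}-E$. Subtracting completes the proof of correctness.

**Counting draws.** Up to factors polynomial in $I,J,\ell$, a call with $j_0=j$ uses at most $(n/h)(1+r_j^2/\varepsilon_0^2)$ draws. If call $t>1$ has $j_0=j\le J$, then $\|w_t-w_s\|_1>r_j$, where $s$ is the previous call that rebuilt level $j$. For fixed $j$, these intervals $[s,t]$ have disjoint interiors. So there are at most $\mathcal V/r_j^2$ of them. Summing over $j$ and adding the first call gives the bound.

The distance tests, and an alias table for sampling $i\sim|v|/\|v\|_1$, take $O(Jn_c)$ time per call. ∎

## C Proof of Proposition 3

By Hoeffding's lemma, for every $w\in\mathcal W$,
$$\begin{aligned}\mathrm{KL}(w\|w_{t+1})-\mathrm{KL}(w\|w_t)&=\log\sum_iw_{t,i}e^{\eta\hat g_{t,i}}-\eta\langle\hat g_t,w\rangle\\&\le\eta\langle\hat g_t,w_t-w\rangle+\eta^2/2.\end{aligned} \tag{10}$$
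If $w$ is $\mathcal F_t$-measurable, the hypotheses bound the expectation of the right side by $\eta\,\mathbf E[g(w_t)-g(w)]+3\eta^2$.

Let $a_t=\mathbf E[\max_{\mathcal W} g-g(w_t)]\ge0$. Taking $w$ to be a maximizer of $g$ and summing over $t$ gives
$$\eta\sum_{t=1}^Ka_t\le\log n_c+3\eta^2K .$$
Next take $w=w_s$ and sum over $s\le t<s+L$. By Pinsker's inequality,
$$\tfrac12\mathbf E\|w_{s+L}-w_s\|_1^2\le\eta\sum_{t=s}^{s+L-1}(a_s-a_t)+3\eta^2L\le L(\eta a_s+3\eta^2).$$
With $\Lambda=\log n_c+6\eta^2K$, the last two displays give
$$\sum_{s=1}^{K-L}\mathbf E\|w_{s+L}-w_s\|_1^2\le2L\Lambda. \tag{11}$$

We pass to arbitrary partitions by the Rademacher–Menshov argument with a random shift. Let $p=\lfloor\log_2K\rfloor+1$, and let $o$ be uniform on $\{0,\dots,2^p-1\}$, independently of everything else. Call $[s,s+2^j]\subseteq[1,K]$ a *block* if $0\le j<p$ and $s\equiv o\pmod{2^j}$.

Every subinterval of $[1,K]$ with integer endpoints splits into at most $2p$ blocks. Intervals with disjoint interiors use different blocks. The triangle and Cauchy–Schwarz inequalities thus give
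$$\mathcal V\le2p\sum_{\text{blocks }[s,t]}\|w_t-w_s\|_1^2 .$$
A given interval of length $2^j$ is a block with probability $2^{-j}$. By (11), each of the $p$ lengths contributes at most $2\Lambda$ to the expected sum. Hence $\mathbf E\mathcal V\le4p^2\Lambda$. ∎

## D Proof of Theorem 1 and Related Results

### D.1 Proof of Theorem 1

Truncating the demonstrations biases $b_i$ by at most $\gamma^H\le\eta/2$. By Hoeffding's inequality, with probability at least $1-\delta/3$,
$$\max_i|b_i-\rho_{c_i}(\pi_E)|\le\eta. \tag{12}$$
Fix such a $b$, and first consider one run of Algorithm 3 without aborting. Define
$$g(w)=\min_{\pi\in\Pi_d}\tilde\rho_w(\pi)-\langle b,w\rangle,\qquad g_{t,i}=\tilde\rho_{c_i}(\pi_t)-b_i .$$
The function $g$ is concave, and $\langle g_t,w\rangle\ge g(w)$ for all $w\in\mathcal W$. Given everything before the $t$-th rollout, $\hat g_t$ has mean $g_t$. By Proposition 2, with probability at least $1-\delta'$,
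$$\langle g_t,w_t\rangle-g(w_t)\le\eta\quad\text{for all }t. \tag{13}$$

**Accuracy.** Sum (10) with $w$ equal to the $i$-th vertex of $\mathcal W$. This gives
$$\frac1K\sum_t\big(\hat g_{t,i}-\langle\hat g_t,w_t\rangle\big)\le\frac{\log n_c}{\eta K}+\frac\eta2\le\eta .$$
Given everything before the $t$-th rollout, the $t$-th summand lies in an interval of length $2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta'$, replacing $\hat g_t$ by $g_t$ increases the left side by at most $\eta$ for every $i$. By (13) and concavity,
$$\max_i\frac1K\sum_tg_{t,i}\le g(\hat w)+3\eta. \tag{14}$$
By Lemma 1(a) and (12), the left side is within $\eta+\zeta_{\rm s}/h$ of $\delta_{\mathcal C}(\hat\pi)$. Likewise $g(\hat w)$ is within $\eta+\zeta_{\rm s}/h$ of $\rho^\star_{\hat w}-\rho_{\hat w}(\pi_E)$. Thus $\epsilon_{\rm sad}(\hat\pi,\hat w)\le5\eta+2\zeta_{\rm s}/h$ with probability at least $1-2\delta'$.

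**Complexity.** The left side of (13) is always at most $1$, so its mean is at most $\eta+\delta'\le2\eta$. Proposition 3 therefore applies, with $\mathcal F_t$ the history before the $t$-th call to Track. Since $\eta^2K=\tilde O(1)$, it gives $\mathbf E\mathcal V=\tilde O(1)$.

By Proposition 2, Track makes $\tilde O(n/(h\varepsilon_0^2))$ draws in expectation. The rollouts add $O(K/h)$ in expectation. The time is $O(\tau)$ per draw plus $\tilde O((m+K)n_c)$. The memory holds $J$ levels and one call to Ascent.

**Restarts.** By Markov's inequality, all $S$ runs are aborted with probability at most $2^{-S}\le\delta/3$. Some run would be inaccurate if completed with probability at most $2S\delta'\le\delta/3$. This proves (a).

For (b), use $\rho$ in place of $\tilde\rho$ in the definitions of $g$ and $g_t$. Proposition 2 and Lemma 1(b) again give (13), because $2(\varepsilon_0+\zeta_{\rm w}/h)/h\le\eta$. The remaining steps are unchanged, except that Lemma 1(a) is not needed and $\varepsilon_0=h\eta/4$. ∎

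### D.2 Proof of Proposition 4

Run $N$ independent episodes of $\hat\pi$. At each step $(x,a)$, the episode ends in a state $y=\dagger$ with probability $h$. Otherwise it moves to $y\sim P(\cdot|x,a)$. Let $\bar\pi(\cdot|x)$ be the empirical distribution of the actions taken at $x$, chosen arbitrarily if $x$ was not visited. Unmarked sums below run over all steps, and $x_0^j$ is the initial state of episode $j$.

The product of $h$ and an episode length is subexponential with a universal constant. Take $N\gtrsim(|\mathcal X|+\log(2n_c/\delta))/\varepsilon^2$. By Bernstein's inequality, and by Hoeffding's inequality with a union bound over subsets of $\mathcal X$, the following hold with probability at least $1-\delta/2$:

- There are at most $2N/h$ steps.
- For every $i$, $\big|\frac hN\sum c_i(x,a)-\rho_{c_i}(\hat\pi)\big|\le\varepsilon/4$.
- For every $v\in[0,1]^{\mathcal X}$, $\big|\frac1N\sum_jv(x_0^j)-\langle\nu_0,v\rangle\big|\le\varepsilon/4$.

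For such $v$, put $v(\dagger)=0$ and
$$M(v)=\sum\big(v(y)-\gamma Pv(x,a)\big),\qquad W(v)=\sum\mathrm{Var}\big(v(y)\mid x,a\big).$$
For $\lambda=\varepsilon/32$, the partial sums make $\exp(\pm\lambda M-\lambda^2W)$ supermartingales. Apply the maximal inequality to every $v$ on a grid of mesh $h/N$. On the event above, rounding $v$ to the grid changes $M$ by at most $4$ and $W$ by at most $8$. So, outside a further event of probability $\delta/2$, all $v\in[0,1]^{\mathcal X}$ satisfy
$$|M(v)|\le\lambda W(v)+B,\qquad B=\frac{|\mathcal X|\log(N/h+2)+\log(4/\delta)}\lambda+5. \tag{15}$$

Take $v=V^{\bar\pi}_{c_i}$. By the Bellman equation and the definition of $\bar\pi$, the terms $hc_i(x,a)+\gamma Pv(x,a)-v(x)$ sum to zero over the visits to each state. Telescoping along the episodes gives
$$M(v)=h\sum c_i(x,a)-\sum_jv(x_0^j). \tag{16}$$
Now use $(\gamma Pv)^2\ge v(x)^2+2v(x)(\gamma Pv-v(x))$ and telescope again:
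$$W(v)\le\sum\big(\gamma Pv^2(x,a)-v(x)^2\big)+2h\sum v(x)c_i(x,a)\le|M(v^2)|+4N .$$
Squaring is $2$-Lipschitz on $[0,1]$, so $W(v^2)\le4W(v)$. Applying (15) to $v^2$ gives $W(v)\le2B+8N$. Applying it to $v$ then gives $|M(v)|\le8\lambda N+2B$.

For a suitable $N=\tilde O(|\mathcal X|/\varepsilon^2)$, this is at most $\varepsilon N/2$. Since $\langle\nu_0,v\rangle=\rho_{c_i}(\bar\pi)$, identity (16) finishes the proof. ∎

### D.3 Proof of Corollary 1

The proof of (14) and the complexity bound allow any $b$ with entries in $[0,1]$. Add $c_0$ to the basis with a trial threshold $b_0$. Run Algorithm 3, and estimate $\max_{i\ge0}(\rho_{c_i}(\hat\pi)-b_i)$ to within $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ rollouts. Accept $b_0$ if the estimate is at most $2\varepsilon$.

With high probability, every tested $b_0$ that is at least the optimal cost is accepted, and every accepted policy exceeds each threshold by at most $3\varepsilon$. Binary search on a grid of mesh $\varepsilon$ thus finds a policy with errors at most $4\varepsilon$. Apply Proposition 4 and rescale $\varepsilon$ and $\delta$. ∎

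## E Proof of Theorem 2

Both parts are standard change-of-measure arguments. The instances follow ideas of Azar et al. (2013) and Clarkson et al. (2012). Put $s=10\varepsilon\le1/4$. In each family the expert moves at once to an absorbing state $\dagger$ where all costs equal $1$, so the demonstrations carry no information.

(a) The states are $x_0$, where all costs are $0$, and $\dagger$. Besides the expert's action, there are $A=\lfloor n/2\rfloor-1\ge12$ actions. In the null model, each of them moves from $x_0$ to $\dagger$ with probability $h$ and otherwise stays. In model $a$, this probability is $h(1-s)$ for action $a$.

A stationary policy with exit probability $hp$ has cost $\gamma p/(1+\gamma p)$. This function is increasing, with slope at least $2/9$ on $[0,1]$. So in model $a$, a stationary or mixed policy that starts with $a$ with probability at most $1/2$ loses at least $s/9>\varepsilon$.

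Let $E_a$ be the event that the output starts with $a$ with probability above $1/2$. These events are disjoint. If the algorithm makes at most $N$ calls, then under the null model some $a$ has $\Pr(E_a)\le3/A\le1/4$ and is queried at most $3N/A$ times in expectation. Each such query contributes at most $4hs^2$ to the divergence from the null model to model $a$. In model $a$ we have $\Pr(E_a)\ge3/4$. Pinsker's inequality gives $N\ge A/(24hs^2)$.

(b) At $x_0$, where all costs are $0$, there are three actions. They lead to $\dagger$, to a uniform element of a set $\mathsf L$, and to a uniform element of a set $\mathsf R$. Each set consists of $\lfloor n/6\rfloor-1$ absorbing states.

Costs depend only on the state. Under the null distribution, their values on $\mathsf L\cup\mathsf R$ are independent fair bits. Under alternative $(i,\mathsf L)$, the bits of $c_i$ on $\mathsf L$ have mean $1/2+s$, and $(i,\mathsf R)$ is defined in the same way. For $C_0$ large, with probability at least $0.99$, the average of every cost over each set is within $\varepsilon$ of its mean.

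On that event, under $(i,\mathsf L)$, a policy that enters $\mathsf R$ with probability at most $1/2$ has
$$\delta_{\mathcal C}-\alpha^\star\ge\gamma(s/2-2\varepsilon)>\varepsilon .$$
So the event $E$ that the output enters $\mathsf R$ with probability above $1/2$ has probability at least $0.74$ under every $(i,\mathsf L)$. By symmetry between $\mathsf L$ and $\mathsf R$, we may assume that $E$ has probability at most $1/2$ under the null.

If at most $N$ entries are read, then under the null some $c_i$ is read at most $N/n_c$ times in expectation. Each such read contributes at most $6s^2$ to the divergence. Pinsker's inequality gives $0.24\le\sqrt{3s^2N/n_c}$. ∎

## F Future Directions

Our results leave three questions open.

- *Signed features.* We need nonnegative interpolation weights to keep the reduced Bellman operator monotone. Kamoutsi et al. (2021) allow signed value features but need a representable occupancy measure. The two large-scale settings are therefore different, and our lower bounds are proved in the tabular case that they share.
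- *Weak features.* We do not know whether the factor $(1-\gamma)^{-3}$ in Theorem 1(b) is necessary.
- *Other cost classes and access models.* Our running time is linear in $n_c$ and relies on a generative model. It would be interesting to match the cost of one forward solve for implicitly described cost classes, or from online trajectories alone.
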